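\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of Yao's verification theorem for joint pricing and inventory control with Brownian demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the long-run average profit problem for an inventory system with price-dependent Brownian demand, backlogging, and fixed plus proportional ordering costs. Yao (2016) showed that if an associated free boundary problem has a solution, then an $(s,S,p)$ policy is optimal and its price is a unimodal function of the inventory level. We give a short proof under the same existence hypothesis. For the upper bound we truncate the derivative of the relative value function and charge the error to the holding cost. The bound is attained by Fatou's lemma. Unimodality follows by inspecting the differential equation just to the left of a local extremum. The proof needs no moment estimates, comparison processes or bound on the ordering levels, and it never differentiates the equation.
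\end{abstract}

\section{Introduction}

A firm that controls both its price and its replenishment has two ways to steer its inventory. When each order carries a fixed cost, the natural way to combine them is an $(s,S,p)$ policy: order up to $S$ when the inventory falls to $s$, and let the price be a function of the inventory level. See \cite{ChenSimchiLevi2004} for periodic review and \cite{ChaoZhou2006} for Poisson demand. For Brownian demand with backlogging and the average profit criterion, \cite{Yao2016} proves that any solution $w$ of a certain free boundary problem yields an optimal $(s,S,p)$ policy, whose price first rises and then falls with the inventory level. Here $w$ is the derivative of the relative value function. The purpose of this paper is to simplify the proof of that theorem.

Brownian inventory models go back to \cite{Bather1966}. They are usually solved by bounding the performance of all policies with It\^o's formula and then exhibiting a policy that meets the bound; see \cite{HarrisonSellkeTaylor1983} and \cite{DaiYao2013}. If inventory can be adjusted in both directions, the relative value function is Lipschitz and the bound is easy. If it can only be raised, $w$ is unbounded, and one must control a stochastic integral and a terminal term under an arbitrary policy. For models without pricing, \cite{HeYaoZhang2016} obtain the necessary estimates for policies with bounded order-up-to levels, and then remove this restriction by a comparison of policies. \cite{WeiYao2020} carry out the same plan for diffusion demand, dominating the inventory by a stationary reflected diffusion. \cite{HelmesStockbridgeZhu2017} instead combine weak convergence of occupation measures with an approximation of their test function. Related problems with a controlled drift are treated by \cite{CaoYao2016}, with two-sided adjustments and no backlog, and by \cite{BensoussanSkaaningTuri2018}, through quasi-variational inequalities.

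The closest work is \cite{Yao2016} itself, which contains the only earlier proof of the theorem that we know. That proof imports the moment and terminal estimates of \citet[Lemma 3]{HeYaoZhang2016}, and uses them both for the upper bound and for its attainment. It then finds the sign of $w'$ on three intervals by separate arguments, two of which differentiate the equation and so call for a differentiability lemma for the maximized revenue.

Our contribution consists of three simplifications. First, we freeze $w$ above a level $b$, which restores the easy Lipschitz case. The error is at most a fraction $\varepsilon_b$ of the holding cost, and the boundary condition at infinity says exactly that $\varepsilon_b\to0$. Second, the relative value function is bounded above on the range of the candidate policy. This is the direction in which Fatou's lemma proves attainment, so the imported estimates are not needed there either. Third, one identity shows that local minima of $w$ can occur only at positive levels and local maxima only at nonpositive levels, and unimodality follows at once.

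Several ingredients are not new. We take from \cite{Yao2016} the overall plan, the linear extension below $s$, the check of the ordering inequality, and the idea of comparing the equation at two points. The same paper uses the linear growth of the holding cost to discard policies whose mean absolute inventory diverges. Approximation of the test function appears, with a different argument, in \cite{HelmesStockbridgeZhu2017}. The monotonicity of the maximizing price is a standard interchange argument \citep{Topkis1978}.

Section \ref{sec:model} gives the model and the theorem, including the sense in which the turning point is unique. Section \ref{sec:upper} proves an upper bound, Section \ref{sec:pricing} bounds the profit of the candidate policy from below, and Section \ref{sec:optimal} shows that the two bounds agree. Section \ref{sec:conclusion} concludes. Throughout, \emph{increasing} and \emph{decreasing} are meant in the weak sense unless we say \emph{strictly}, and local extrema need not be strict.

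\section{Model and main results}
\label{sec:model}

\subsection{Model}

Let $B$ be a standard Brownian motion with respect to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. Fix $\sigma,K,k>0$ and $0\le\underline p<\bar p$. An \emph{admissible policy} $\phi$ consists of a progressively measurable price $p_t\in[\underline p,\bar p]$, stopping times $0=\tau_0\le\tau_1\le\cdots$, and $\mathcal F_{\tau_i}$-measurable order quantities $\xi_i\ge0$. We require $N_t=\sup\{i:\tau_i\le t\}$ to be almost surely finite for every $t$. This loses nothing, since otherwise the expected setup cost is infinite in finite time. Write $\Phi$ for the set of admissible policies.

Given the initial level $x$, the demand rate $\mu$ and the holding/shortage cost rate $h$, the inventory level and the cumulative profit are
\begin{align*}
Z_t&=x-\int_0^t\mu(p_u)\dd u-\sigma B_t+\sum_{i=0}^{N_t}\xi_i,\\
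R_t&=\int_0^t\big[p_u\mu(p_u)-h(Z_u)\big]\dd u-\sum_{i=0}^{N_t}(K+k\xi_i).
\end{align*}
The problem is to maximize over $\Phi$ the average profit
\[
\AP(x,\phi)=\liminf_{t\to\infty}\frac1t\,\E_x[R_t].
\]

\begin{assumption}
\label{as:mu}
The function $\mu:[\underline p,\bar p]\to(0,\infty)$ is continuous and strictly decreasing.
\end{assumption}

\begin{assumption}
\label{as:h}
The function $h:\R\to[0,\infty)$ is continuous, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Moreover, $h(z)\ge d_1|z|+d_2$ for some $d_1>0$ and $d_2\in\R$.
\end{assumption}

With $\kappa=\max_p p\mu(p)$, every policy satisfies
\begin{equation}
\label{eq:crude}
R_t\le\kappa t-\int_0^t h(Z_u)\dd u\le\kappa t.
\end{equation}
In particular, $\E_x[R_t]$ is well defined in $[-\infty,\infty)$.

\subsection{Main results}

For $s<S$, the $(s,S)$ strategy orders $S-x$ at time zero if $x\le s$, and nothing otherwise. Afterwards it orders $S-s$ whenever the inventory reaches $s$. For $v\in\R$, put
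\[
\Pi(p,v)=\mu(p)(p-v),\qquad \pi(v)=\max_{p\in[\underline p,\bar p]}\Pi(p,v),
\]
and let $p_\pi(v)$ be the smallest maximizer.

\begin{theorem}[{\citealp[Theorem 2.1]{Yao2016}}]
\label{thm:main}
Let Assumptions \ref{as:mu} and \ref{as:h} hold. Suppose that constants $s<S$ and $\gamma$ and a function $w\in C^1(\R)$ satisfy
\begin{gather}
\frac{\sigma^2}{2}w'(z)+\pi(w(z))-h(z)=\gamma\quad\text{for }z\in\R,\label{eq:ode}\\
\int_s^S[w(z)-k]\dd z=K,\label{eq:area}\\
w(s)=w(S)=k,\label{eq:paste}\\
\lim_{z\to\infty}w'(z)/h(z)=0.\label{eq:infty}
\end{gather}
Set $p^*(z)=p_\pi(w(z))$, and let $\phi^*$ be the $(s,S)$ strategy with prices $p_t=p^*(Z_t)$. Then:
\begin{itemize}
\item[(1)] For every $x\in\R$, the policy $\phi^*$ is admissible and $\AP(x,\phi^*)=\gamma=\sup_{\phi\in\Phi}\AP(x,\phi)$.
\item[(2)] The function $w$ has a unique maximizer $z^*$ on $[s,\infty)$. It satisfies $z^*\le0$ and $s<z^*<S$, and $p^*$ is increasing on $[s,z^*]$ and decreasing on $[z^*,\infty)$.
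\end{itemize}
\end{theorem}

\begin{remark}
The existence of a solution is a hypothesis in \cite{Yao2016} too. The other hypotheses there imply ours: $\mu$ is $C^2$ with $\mu'<0$; $h$ is strictly convex, polynomially bounded, $C^1$ off the origin, and has minimum $h(0)=0$; and $w$ is also $C^2$ off the origin. The policy class there is smaller, since $\xi_i$ must be $\mathcal F_{\tau_i-}$-measurable and no orders may be placed above some policy-dependent level. As $\phi^*$ meets both requirements, it is optimal in that class as well.
\end{remark}

\begin{remark}
The original statement speaks of a unique $z^*$ at which $p^*$ turns. What its proof identifies uniquely is the turning point of $w$ \citep[Proposition 5.1]{Yao2016}, and part (2) is worded accordingly. The price can be flat, so uniqueness cannot be asserted for $p^*$ alone, as the next example shows.
\end{remark}

\begin{example}
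Take $\sigma^2=2$, $h(z)=z^2$, $k=1$, $K=4/3$, and $\mu(p)=5-p$ on $[4,9/2]$. For $v\le3$ we have $p_\pi(v)=4$ and $\pi(v)=4-v$. Hence $w(z)=2-(z+1)^2$, $s=-2$, $S=0$ and $\gamma=1$ solve \eqref{eq:ode}--\eqref{eq:infty}, and all the original hypotheses hold. Here $z^*=-1$, while $p^*\equiv4$.
\end{example}

\begin{example}
For $\mu(p)=\lambda_1/(p+\lambda_0)$ with $\lambda_0,\lambda_1>0$, the first example in \cite{Yao2016}, we have $\Pi(p,v)=\lambda_1-\mu(p)(v+\lambda_0)$. The slope of $\pi$ therefore jumps from $-\mu(\underline p)$ to $-\mu(\bar p)$ at $v=-\lambda_0$. Thus the differentiability of $\pi$ asserted in Lemma 4.1 of that paper can fail. Our proof uses only the monotonicity of $\pi$ in its place.
\end{example}

\section{Upper bound}
\label{sec:upper}

Call $f\in C^1(\R)$ a \emph{test function} if $f'$ is piecewise $C^1$ with finitely many corners, and write
\[
\Gamma f(z,p)=\frac{\sigma^2}{2}f''(z)+\Pi(p,f'(z))-h(z).
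\]
It\^o's formula holds for functions with a locally absolutely continuous derivative, whatever values are given to $f''$ on a Lebesgue-null set \citep[Problem 3.7.3]{KaratzasShreve1991}. Applying it between orders gives
\begin{equation}
\label{eq:ito}
R_t+f(Z_t)=f(x)+\int_0^t\Gamma f(Z_u,p_u)\dd u
+\sum_{i=0}^{N_t}\big(\Delta_if-K-k\xi_i\big)-\sigma\int_0^tf'(Z_u)\dd B_u,
\end{equation}
where $\Delta_if$ is the change in $f(Z)$ caused by the $i$th order. The following bound asks for a bounded derivative, but tolerates an error proportional to $h$.

\begin{proposition}
\label{prop:upper}
Let Assumptions \ref{as:mu} and \ref{as:h} hold, and let $f$ be a test function with $L=\sup|f'|<\infty$. Suppose that, for some $\gamma\in\R$ and $\varepsilon\ge0$,
\begin{align}
\Gamma f(z,p)&\le\gamma+\varepsilon h(z)&&\text{for all $p\in[\underline p,\bar p]$ and all but finitely many $z$},\label{eq:drift}\\
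f(z+\xi)-f(z)&\le K+k\xi&&\text{for all $z\in\R$ and $\xi\ge0$}.\label{eq:jump}
\end{align}
Then $\AP(x,\phi)\le(\gamma+\varepsilon\kappa)/(1+\varepsilon)$ for all $x\in\R$ and $\phi\in\Phi$.
\end{proposition}

\begin{proof}
Insert \eqref{eq:drift} and \eqref{eq:jump} into \eqref{eq:ito}, and add $\varepsilon$ times the first inequality in \eqref{eq:crude}. The integrals of $h$ cancel, leaving
\begin{equation}
\label{eq:path}
(1+\varepsilon)R_t\le(\gamma+\varepsilon\kappa)t+L|Z_t-x|-\sigma\int_0^tf'(Z_u)\dd B_u.
\end{equation}
The stochastic integral has mean zero because $f'$ is bounded. If $\E_x|Z_t|$ is bounded along some sequence $t_n\to\infty$, take expectations in \eqref{eq:path}, divide by $t_n$, and let $n\to\infty$ to get the claim. Otherwise $\E_x|Z_t|\to\infty$. Then $\E_x[h(Z_t)]\to\infty$ by Assumption \ref{as:h}, and \eqref{eq:crude} gives $\AP(x,\phi)=-\infty$.
\end{proof}

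\section{Pricing and profit under the given $(s,S)$ policy}
\label{sec:pricing}

We now turn to the candidate policy, beginning with the two facts about prices that we need.

\begin{lemma}
\label{lem:price}
Under Assumption \ref{as:mu}, $\pi$ is decreasing and $p_\pi$ is increasing.
\end{lemma}

\begin{proof}
The function $\pi$ is a maximum of decreasing functions. Let $v_1<v_2$ and $q_j=p_\pi(v_j)$. Adding $\Pi(q_1,v_1)\ge\Pi(q_2,v_1)$ and $\Pi(q_2,v_2)\ge\Pi(q_1,v_2)$ gives $[\mu(q_1)-\mu(q_2)](v_2-v_1)\ge0$. Hence $q_1\le q_2$.
\end{proof}

Under the hypotheses of Theorem \ref{thm:main}, equations \eqref{eq:ode} and \eqref{eq:infty} give $\pi(w(z))=\gamma+(1+o(1))h(z)\to\infty$ as $z\to\infty$. Since $\pi$ is finite and decreasing,
\begin{equation}
\label{eq:wlim}
\lim_{z\to\infty}w(z)=-\infty.
\end{equation}

We also record why $\phi^*$ is well defined, a point left implicit in \cite{Yao2016}. A scalar stochastic differential equation with bounded Borel drift and constant nonzero diffusion coefficient has a unique strong solution \citep{Zvonkin1974}. By Lemma \ref{lem:price} this applies to the drift $-\mu(p^*(z))$, and we restart the solution at $S$ each time it reaches $s$. The ordering times cannot accumulate at a finite time, because $B$ is continuous and $S-s\le\mu(\underline p)(\tau_{i+1}-\tau_i)+\sigma|B_{\tau_{i+1}}-B_{\tau_i}|$ for $i\ge1$. Thus $\phi^*\in\Phi$, and $Z_t\ge s$ for all $t\ge0$ under $\phi^*$.

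\begin{proposition}
\label{prop:lower}
Under the hypotheses of Theorem \ref{thm:main}, $\AP(x,\phi^*)\ge\gamma$ for every $x\in\R$.
\end{proposition}

\begin{proof}
Let $V(z)=\int_s^zw(y)\dd y$. By \eqref{eq:wlim}, $\bar V=\sup_{z\ge s}V(z)$ is finite. Under $\phi^*$ we have $\Gamma V(Z_u,p_u)=\gamma$ by \eqref{eq:ode}, and $\Delta_iV=K+k\xi_i$ for $i\ge1$ by \eqref{eq:area}. So \eqref{eq:ito} shows that
\[
M_t=R_t+V(Z_t)-\gamma t
\]
is a local martingale with deterministic initial value $M_0$. By \eqref{eq:crude}, it is bounded above on $[0,T]$ by the constant $\bar V+(\kappa+|\gamma|)T$. Fatou's lemma along a localizing sequence therefore gives $\E_x[M_T]\ge M_0$. Hence $\E_x[R_T]\ge\gamma T+M_0-\bar V$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\section{Optimal policy}
\label{sec:optimal}

It remains to find the shape of $w$ and to build from it the test functions for Proposition \ref{prop:upper}.

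\begin{proposition}
\label{prop:shape}
Under the hypotheses of Theorem \ref{thm:main}, there is a point $z^*\in(s,S)$ with $z^*\le0$ such that $w$ is strictly increasing on $[s,z^*]$ and strictly decreasing on $[z^*,\infty)$.
\end{proposition}

\begin{proof}
If $w'(c)=0$, subtracting \eqref{eq:ode} at $c$ from \eqref{eq:ode} at $z$ gives
\begin{equation}
\label{eq:two}
\frac{\sigma^2}{2}w'(z)=\big[h(z)-h(c)\big]+\big[\pi(w(c))-\pi(w(z))\big].
\end{equation}
Consider $z$ in a small interval $(c-\delta,c)$. If $c\le0$ were a local minimum point, the first bracket would be positive and the second nonnegative. Then $w'>0$ on this interval, which is impossible to the left of a local minimum. If $c>0$ were a local maximum point, the first bracket would be negative and the second nonpositive. Then $w'<0$ on this interval, which is impossible to the left of a local maximum. So local minimum points are positive, and local maximum points are nonpositive.

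By \eqref{eq:wlim}, a local minimum point $c$ would have a local maximum point to its right, namely the largest maximizer of $w$ on $[c,\infty)$. Hence $w$ has no local minimum at all. Its minimum over a compact interval is thus attained only at endpoints, that is,
\begin{equation}
\label{eq:quasi}
w(z_2)>\min\{w(z_1),w(z_3)\}\quad\text{whenever }z_1<z_2<z_3.
\end{equation}

Let $z^*$ maximize $w$ on $[s,\infty)$; it exists by \eqref{eq:wlim}. Taking $z_3=z^*$ and then $z_1=z^*$ in \eqref{eq:quasi} gives the two monotonicity claims. By \eqref{eq:area}, $w(z^*)>k=w(s)$. So $z^*>s$ is a local maximum point, and therefore $z^*\le0$. Finally, $w(S)=w(s)$ forces $z^*<S$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(1) Fix $b>\max\{S,0\}$. Choose a test function $f_b$ and a number $\varepsilon_b$ with
\[
f_b'(z)=
\begin{cases}
w(s)&\text{for }z<s,\\
w(z)&\text{for }s\le z\le b,\\
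w(b)&\text{for }z>b,
\end{cases}
\qquad\qquad
\varepsilon_b=\frac{\sigma^2|w'(b)|}{2h(b)}.
\]
Then $f_b'$ is bounded. By \eqref{eq:paste} and Proposition \ref{prop:shape}, $f_b'-k$ is nonnegative on $[s,S]$ and nonpositive elsewhere. By \eqref{eq:area}, its integral over any bounded interval is at most $K$, which is \eqref{eq:jump}.

We next verify \eqref{eq:drift} with $\varepsilon=\varepsilon_b$. On $(s,b)$, equation \eqref{eq:ode} gives $\Gamma f_b\le\gamma$. For $z\notin[s,b]$, let $c\in\{s,b\}$ be the nearer endpoint. Since $s<0<b$, we have $h(z)\ge h(c)$, and so
\[
\Gamma f_b(z,p)\le\pi(w(c))-h(c)=\gamma-\frac{\sigma^2}{2}w'(c).
\]
If $c=s$, the right side is at most $\gamma$, because $w'(s)\ge0$. If $c=b$, it is at most $\gamma+\varepsilon_bh(b)\le\gamma+\varepsilon_bh(z)$.

Proposition \ref{prop:upper} now gives
\[
\AP(x,\phi)\le\frac{\gamma+\varepsilon_b\kappa}{1+\varepsilon_b}\quad\text{for all }\phi\in\Phi.
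\]
By \eqref{eq:infty}, $\varepsilon_b\to0$ as $b\to\infty$, so $\AP(x,\phi)\le\gamma$. By Proposition \ref{prop:lower}, $\phi^*$ attains this bound.

(2) Proposition \ref{prop:shape} gives the uniqueness and location of $z^*$. Composing $w$ with the increasing function $p_\pi$ gives the monotonicity of $p^*$.
\end{proof}

\begin{remark}
\cite{Yao2016} also describes $z^*$ as the only zero of $w'$. The theorem does not need this. Appendix \ref{app} recovers it on $[s,\infty)$ and shows that in fact $z^*<0$.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

We have given a short proof that every $C^1$ solution of \eqref{eq:ode}--\eqref{eq:infty} yields an optimal $(s,S,p)$ policy with a unimodal price, under Assumptions \ref{as:mu} and \ref{as:h}. The growth of the relative value function never has to be estimated: truncation removes it from the upper bound, and it has the favorable sign in the lower bound. As in the original theorem, the solvability of the free boundary problem is assumed.

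\appendix

\section{The zeros of $w'$}
\label{app}

Under the hypotheses of Theorem \ref{thm:main}, let $c\ge s$ satisfy $w'(c)=0$. We show that $c=z^*<0$.

Suppose that $c<z^*$ or $c\ge0$. On some interval $[c,c+\delta]$, the functions $w$ and $h$ are then strictly monotone in opposite directions. Since $\pi$ is Lipschitz with constant $\mu(\underline p)$, identity \eqref{eq:two} shows that $g(z)=|w(z)-w(c)|$ satisfies $\frac{\sigma^2}{2}g'\le\mu(\underline p)g$ there. As $g(c)=0$, Gronwall's inequality gives $g\equiv0$, contradicting strict monotonicity. Hence $z^*\le c<0$.

If $z^*<c<0$, take $z=z^*$ in \eqref{eq:two}. The left side vanishes, while the first bracket is positive and the second nonnegative, a contradiction. So $c=z^*$. Since $w'(z^*)=0$, the argument applies to $z^*$ itself and gives $z^*<0$. \qed

\end{document}
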